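# Convex Reformulations of Strongly Monotone Variational Inequality Problems: The Cost of Evaluation and a Threshold at $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous monotone mapping $F$ on $R^n$ can be represented by a convex-concave kernel, and also by a convex function of the variable and the right-hand side. Either representation turns all variational inequality problems for $F$ into convex problems. We ask how many queries to $F$ a randomized algorithm needs to evaluate the cheapest such representation. Suppose that $I-F$ is a contraction with modulus $q$, where $q$ is bounded away from one. The answer is $\exp(\Theta(nq^4))$, up to factors polynomial in $n$ and in the inverse accuracy. Polynomial cost is therefore possible if and only if $q=O((\log n/n)^{1/4})$. The lower bound holds for every representation, even when all derivatives of $F$ are available. For strongly monotone mappings with condition number at most $1+cn^{-1/4}$, we also give an explicit kernel whose cost does not depend on $n$.

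**Key words.** Variational inequality problem, merit function, Moreau-Yosida regularization, Fitzpatrick function, saddle function, oracle complexity.

**AMS subject classifications.** 47H05, 49J40, 65K10, 68Q17, 90C33

## 1. Introduction

Given a nonempty closed convex set $S\subseteq R^n$ and a continuous monotone mapping $F:R^n\to R^n$, the variational inequality problem (VIP) asks for $x\in S$ with
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in S .$$
The two classical merit functions for VIP are the gap function [3] and the dual gap function [20],
$$f(x)=\sup_{y\in S}\langle F(x),x-y\rangle,\qquad h(x)=\sup_{y\in S}\langle F(y),x-y\rangle .$$
The function $f$, like its regularized version [10], is evaluated by a concave maximization, but it need not be convex. The function $h$ is convex, but the maximization that defines it need not be concave. Yamashita and Fukushima [23] showed that the Moreau-Yosida regularization of functions of dual gap type gives unconstrained differentiable convex merit functions, with global error bounds under strong monotonicity. They left aside the problem of evaluating them.

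In principle the advantages of $f$ and $h$ can be combined. Call $K:R^n\times R^n\to R$ a *kernel* of $F$ if it is convex in $x$, concave in $y$, and
$$\langle F(y),x-y\rangle\le K(x,y)\le\langle F(x),x-y\rangle\quad\text{for all }x,y. \tag{1}$$
Then, for every $S$, the function $\sup_{y\in S}K(x,y)$ is a convex merit function on $S$ defined by a concave maximization. Kernels always exist, by a theorem of Krauss [14].

A closely related object is a *representation* of $F$. This is a convex function $L:R^{2n}\to R\cup\{+\infty\}$ such that
$$\Gamma(x,v):=L(x,v)-\langle x,v\rangle\ge0,\qquad \Gamma(x,F(x))=0\quad\text{for all }x,v. \tag{2}$$
We call $\Gamma$ the *gap* of $L$. It is a merit function for all the equations $F(x)=v$ at once. Representations were introduced by Fitzpatrick [9]; see also [5, 8, 11].

Monotone affine mappings have the kernel $\langle F(\frac{x+y}2),x-y\rangle$, and the gradient of a convex function $\psi$ has the kernel $\psi(x)-\psi(y)$. Computable convex reformulations for further structured classes are developed in [1], in [19, Section 7.4], and by Juditsky and Nemirovski [12], who point out how little is understood for nonlinear mappings that are not gradients. A lower bound for one particular construction, such as $h$, would not settle the matter, since a mapping usually has many kernels. The question is whether *any* of them can be computed.

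We answer this question in the oracle model. Let $\mathcal C_n(q)$ be the class of mappings $F$ on $R^n$ for which $I-F$ is Lipschitz continuous with constant $q$. Every strongly monotone Lipschitz mapping has a positive multiple in such a class with $q<1$. We prove the following.

* Every choice of kernels or representations on $\mathcal C_n(q)$ needs $\exp(\Omega(nq^4))$ queries for one evaluation to inverse polynomial accuracy, up to a polynomial factor (Section 3).
* If $q\le cn^{-1/4}$, or if the usual condition number is at most $1+cn^{-1/4}$, a suitably blurred midpoint rule is a kernel, and its cost does not depend on $n$ (Section 4).
* If $q\le q_0<1$, there are kernels and representations that cost $\exp(O(nq^4))$, up to a polynomial factor (Section 5).

Thus a general convex reformulation is already exponentially expensive when $I-F$ has modulus $0.01$, although VIP itself is then solved by a few projection steps. These statements concern reformulations of the *mapping*, valid for all sets $S$ or all right-hand sides $v$. They do not exclude a cheap convex merit function made for a single problem, such as the squared distance to a solution that has been computed first.

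The closest earlier lower bound known to us is that of Kornowski and Shamir [13], for smoothing scalar Lipschitz functions. From it we take the idea of making a function look flat in thin slabs orthogonal to a random direction. Their result assumes a translation invariant algorithm whose queries stay near the input point. Our argument needs neither assumption. Hardness results for Minty solutions of mappings that need not be monotone appear in [2]. In the upper bounds, smoothing at a scale proportional to the distance from a set follows Whitney [22], and Section 5 uses a softened form of the sup-convolution of Lasry and Lions [15].

## 2. Kernels, representations and merit functions

Throughout, $n\ge3$, $e_1$ is the first coordinate vector, and
$$r(x,v)=\|v-F(x)\| .$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

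We begin with the passage between kernels and representations. Parts (a) and (b) are known [5, 9].

**Lemma 2.1** *Let $F$ be monotone and Lipschitz continuous with constant $\kappa$.*

*(a) The gap of any representation satisfies $\Gamma(x,v)\ge\langle F(y)-v,x-y\rangle$ for all $y$, and hence $\Gamma\ge r^2/(4\kappa)$.*

*(b) If $L$ is a representation, then $K(x,y)=\inf_v\{L(x,v)-\langle v,y\rangle\}$ is a kernel.*

*(c) If $K$ is a kernel, then*
$$\Gamma^K(x,v)=\max_y\{K(x,y)-\langle v,x-y\rangle-\|x-y\|^2\} \tag{3}$$
*satisfies $r^2/(4\kappa+4)\le\Gamma^K\le r^2/4$, and $\Gamma^K(x,v)+\langle x,v\rangle+\|x\|^2$ is convex. The maximum is attained in the ball $\|y-x\|\le r(x,v)$.*

**Proof.** (a) For $0<t<1$, convexity and (2) give
$$tL(x,v)+(1-t)\langle y,F(y)\rangle\ge\langle y+t(x-y),\,F(y)+t(v-F(y))\rangle .$$
Subtract $\langle y,F(y)\rangle$, divide by $t$ and let $t\to0$ to obtain the first inequality. Its right side is at least $\langle F(x)-v,x-y\rangle-\kappa\|x-y\|^2$, whose maximum is $r^2/(4\kappa)$.

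(b) Part (a) gives the left inequality in (1), and $v=F(x)$ gives the right one. The function $K$ is convex in $x$ as a partial infimum of a convex function. It is concave in $y$ as an infimum of affine functions.

(c) The expression in braces lies between $\langle F(x)-v,x-y\rangle-(\kappa+1)\|x-y\|^2$ and $\langle F(x)-v,x-y\rangle-\|x-y\|^2$. This gives the bounds and the location of the maximum. Adding $\langle x,v\rangle+\|x\|^2$ makes the expression convex in $(x,v)$ for each $y$. □

Any kernel yields a merit function with the properties established in [23].

**Proposition 2.1** *Let $F$ be strongly monotone with modulus $\mu$, let $K$ be a kernel of $F$, and let $x^*$ solve VIP. For $\lambda>0$, the function*
$$\phi(x)=\inf_{z\in S}\,\sup_{y\in S}\,\{K(z,y)+\lambda\|x-z\|^2\}$$
*is convex and differentiable on $R^n$, and*
$$\frac{\mu\lambda}{\mu+4\lambda}\|x-x^*\|^2\le\phi(x)\le\lambda\|x-x^*\|^2 .$$

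**Proof.** The function $g=\sup_{y\in S}K(\cdot,y)$ is closed and convex, and $h\le g\le f$. Hence $g(x^*)=0$. Taking $y=(z+x^*)/2$ in $h(z)$ gives $g(z)\ge\mu\|z-x^*\|^2/4$ on $S$. The two bounds follow. Convexity and differentiability hold for every Moreau-Yosida regularization of a closed proper convex function [21, Theorem 31.5]. □

We now fix the model of computation. A *scheme* assigns one function to each mapping $F$ in a class. An evaluation algorithm receives a point, makes adaptive queries to $F$, and returns a number. It may use random bits and unlimited computation, and it depends measurably on its data. It *evaluates the scheme within $\tau$ at cost $T$* if, for every $F$ and every point, it makes at most $T$ queries and has error at most $\tau$ with probability at least $2/3$. The success probability can be raised by taking medians.

In the lower bounds, a query at $y\in R^n$ reveals the germ of $F$ at $y$, and so all derivatives that exist there. This is the local oracle of [7]. In the upper bounds, a query returns only $F(y)$.

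We use one published result on optimization with inexact values.

**Lemma 2.2** ([4, 17]) *Let $\psi$ be convex with $|\psi|\le1$ on the ball $\|z\|\le2$ in $R^n$, and let $0<\tau<1$. There is a randomized algorithm that finds $\min_{\|z\|\le1}\psi(z)$ within $\tau$ with probability at least $0.9$, from $(n/\tau)^C$ values of $\psi$, each known within $(\tau/n)^C$.*

We also use two standard concentration estimates [16]. If $w$ is uniform on the unit sphere of a $d$-dimensional subspace and $y\neq0$ is fixed, then
$$\Pr\{|\langle w,y\rangle|\ge t\|y\|\}\le2e^{-dt^2/2}. \tag{4}$$
If $Z$ is a standard Gaussian vector and $\zeta$ is a $1$-Lipschitz function of $Z$ with mean zero, then
$$Ee^{t\zeta}\le e^{t^2/2}\quad\text{for all }t\in R,\qquad E\zeta^2\le1. \tag{5}$$

## 3. Lower bounds

The main lower bound applies to every merit function that is jointly weakly convex in the variable and the right-hand side.

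**Theorem 3.1** *Let $0<q\le1$ and $\Lambda\ge1$. Suppose that a scheme assigns to each $F\in\mathcal C_n(q)$ a function $\Gamma_F:R^{2n}\to[0,+\infty]$ such that*

*(i) $\Gamma_F(x,v)=0$ when $r(x,v)=0$;*

*(ii) $\Gamma_F(x,v)\ge1$ when $r(x,v)=1$;*

*(iii) $\Gamma_F(x,v)+\Lambda(\|x\|^2+\|v\|^2)$ is convex.*

*If $\min\{\Gamma_F,1\}$ can be evaluated within $\tau=10^{-5}q^2/\Lambda$ at cost $T$, then*
$$T\ge c\,\frac{q^4}{\Lambda^2}\exp\Big(c\,\frac{nq^4}{\Lambda^2}\Big).$$

The idea is to raise a bump in $F$ in small steps. At each step we construct one mapping that looks like the higher bump from a point, and like the lower bump from two points on either side of it, at distance about $\delta$. The residual grows by about $q\delta$, whereas (iii) lets the merit function grow by only about $\Lambda\delta^2$.

**Proof.** *Step 1: the test mappings.* Put $\ell=8/q$ and $\rho=32\ell$. Choose a power of two $M\ge8$ such that, with $\theta=2\pi/M$ and $\delta=\rho\sin\theta$,
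$$\frac q{320\Lambda}\le\delta\le\frac q{160\Lambda}.$$
This is possible because doubling $M$ divides $\sin\theta$ by less than two. Let $m=\lceil4/(q\delta)\rceil$. Then
$$M\le C\Lambda/q^2,\qquad m\le\frac5{q\delta}\le\frac{1600\Lambda}{q^2},\qquad 8\Lambda m\delta^2\le\frac14 . \tag{6}$$

Let $p_i$, with $i$ taken modulo $M$, be the vertices of a regular polygon on the unit circle of a plane through the origin. Let $w_i$ be the unit tangents, so that $p_{i\pm1}=p_i\cos\theta\pm w_i\sin\theta$. For $0\le j\le m$ put
$$\rho_j=2\rho\cos^j\theta,\qquad a_{ij}=\rho_jp_i .$$
Since $\cos\theta\ge1-\sin^2\theta$ and $m\sin^2\theta\le1/2$, we have $\rho\le\rho_j\le2\rho$. Therefore
$$a_{i\pm1,j}=a_{i,j+1}\pm\delta_jw_i,\qquad\text{where }\delta_j=\rho_j\sin\theta\in[\delta,2\delta]. \tag{7}$$
Define
$$g_{ij}(y)=\max\Big\{0,\ \frac jm-\frac q8\|y-a_{ij}\|\Big\},\qquad F_{ij}(y)=y+g_{ij}(y)e_1 .$$
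Then $F_{ij}\in\mathcal C_n(q)$, and $g_{ij}$ vanishes at distance $\ell$ or more from $a_{ij}$. The residual of $F_{ij}$ at $(a_{ij},a_{ij})$ is $j/m$.

*Step 2: the choice of the polygon.* Consider the run of the algorithm for $F_{ij}$ at the point $(a_{ij},a_{ij})$. Say that it *escapes* if some query $y$ satisfies
$$\|y-a_{ij}\|<2\ell\quad\text{and}\quad|\langle w_i,y\rangle|\ge\delta/8 .$$

Rotate the polygon uniformly at random. The run depends on the polygon only through $p_i$. Given $p_i$, the vector $w_i$ is uniform on the unit sphere of $p_i^\perp$, and $\langle w_i,y\rangle=\langle w_i,y-a_{ij}\rangle$. Also $\delta/(16\ell)\ge cq^2/\Lambda$. By (4), the probability of escape is at most $2T\exp(-cnq^4/\Lambda^2)$.

Suppose that the asserted bound on $T$ fails. By (6), the sum of these probabilities over all $(i,j)$ is then less than $1/3$. We may thus fix a polygon for which each run escapes with probability less than $1/3$ over the random bits.

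*Step 3: gluing three mappings.* Fix $i$ and $j<m$, and consider the three index pairs $(i,j+1)$, $(i+1,j)$ and $(i-1,j)$. To each such pair $(k,l)$ attach the open set
$$\Sigma_{kl}=\{y:\ \|y-a_{kl}\|<2\ell,\ |\langle w_k,y\rangle|<\delta/8\}.$$
Let $O$ be the open set of points at distance greater than $\ell$ from all three centers $a_{kl}$. The three functions $g_{kl}$ vanish on $O$.

For $y\in\Sigma_{kl}$ we have
$$|\langle w_i,y-a_{kl}\rangle|\le\delta/8+2\ell\|w_i-w_k\|\le\delta/8+2\ell\theta\le\delta/4 ,$$
because $\theta\le2\sin\theta$. Let $y,y'$ belong to two different sets $\Sigma$, with centers $a,a'$. By (7), $a-a'$ is parallel to $w_i$ and has length at least $\delta$. Hence
$$\|y-y'\|\ge\|a-a'\|-\delta/2\ge\|a-a'\|/2\ge\delta/2 .$$
In particular, the three sets $\Sigma$ are disjoint.

Define $g=g_{kl}$ on $\Sigma_{kl}$ and $g=0$ on $O$. On each union $\Sigma_{kl}\cup O$, the function $g$ equals $g_{kl}$ and is $(q/8)$-Lipschitz. For $y,y'$ as above,
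$$|g(y)-g(y')|\le\frac q8\big(\|y-y'\|+\|a-a'\|\big)+\frac1m\le\Big(\frac{3q}8+\frac2{m\delta}\Big)\|y-y'\|\le q\|y-y'\| .$$
So $g$ extends to a $q$-Lipschitz function on $R^n$, and the mapping $H(y)=y+g(y)e_1$ belongs to $\mathcal C_n(q)$.

The centers are within $4\delta<\ell$ of one another. A point at distance at least $2\ell$ from one of them therefore lies in $O$. Consequently, every query of a run for $F_{kl}$ that does not escape lies in $\Sigma_{kl}\cup O$. On this open set, $H=F_{kl}$.

*Step 4: induction.* Write $\bar\Gamma=\min\{\Gamma,1\}$. Run the algorithm at $(a_{kl},a_{kl})$ for $F_{kl}$ and for $H$, with the same random bits. With positive probability, both runs succeed and the first does not escape. Their outputs then agree, so
$$|\bar\Gamma_H(a_{kl},a_{kl})-\bar\Gamma_{F_{kl}}(a_{kl},a_{kl})|\le2\tau \tag{8}$$
for each of the three pairs $(k,l)$.

Let $\gamma_j=\max_i\bar\Gamma_{F_{ij}}(a_{ij},a_{ij})$. By (i), $\gamma_0=0$. Suppose that $\gamma_j\le1/2$. By (8), $\Gamma_H\le\gamma_j+2\tau$ at the two points $(a_{i\pm1,j},a_{i\pm1,j})$. By (7) and (iii),
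$$\Gamma_H(a_{i,j+1},a_{i,j+1})\le\gamma_j+2\tau+2\Lambda\delta_j^2 .$$
Using (8) once more gives
$$\gamma_{j+1}\le\gamma_j+4\tau+8\Lambda\delta^2 .$$
By (6), $m(4\tau+8\Lambda\delta^2)<1/2$. The induction therefore continues to the end and gives $\gamma_m<1/2$. But $\gamma_m=1$ by (ii), a contradiction. □

**Theorem 3.2** *Let $0<q\le1$.*

*(a) For every scheme of representations on $\mathcal C_n(q)$, evaluating $\min\{\Gamma,1\}$ within $cq^2$ costs at least $cq^4\exp(cnq^4)$.*

*(b) For every scheme of kernels on $\mathcal C_n(q)$, evaluating $K(x,y)$ within $(q/n)^C$ on the set $\|x-y\|\le8$ costs at least $(q/n)^C\exp(cnq^4)$.*

**Proof.** Mappings in $\mathcal C_n(q)$ are monotone and $2$-Lipschitz.

(a) By Lemma 2.1(a), $8\Gamma$ satisfies the hypotheses of Theorem 3.1 with $\Lambda=4$.

(b) By Lemma 2.1(c), $12\Gamma^K$ satisfies them with $\Lambda=18$. If $r(x,v)\ge4$, then $\min\{12\Gamma^K,1\}=1$. Otherwise (3) is a concave maximization over $\|y-x\|\le4$, and its objective is bounded by an absolute constant on $\|y-x\|\le8$. By Lemma 2.2, it is solved to the accuracy required in Theorem 3.1 from $(n/q)^C$ values of $K$, each known within $(q/n)^C$. □

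We note two applications. First, take $S=R^n$ and replace $F$ by $F-v$. The functions
$$h(x;\beta)=\sup_y\{\langle F(y)-v,x-y\rangle+\beta\|x-y\|^2\},\qquad0\le\beta\le1-q,$$
studied in [23] are gaps of representations. The Moreau-Yosida regularization $\inf_z\{\Gamma(z,v)+\lambda\|x-z\|^2\}$ of any gap is at least $c_\lambda r^2$, with $c_\lambda>0$ depending only on $\lambda$. It becomes jointly convex after adding $\langle x,v\rangle+\|v\|^2/(4\lambda)$. Theorem 3.1 therefore covers the convex merit functions of [23], with constants depending on $\lambda$.

Second, adding variables does not help. Suppose that $\mathcal L$ is a differentiable convex-concave function of any number of variables, that $A_1,A_2$ are linear, and that
$$F(x)=A_1^T\nabla_1\mathcal L(A_1x,A_2x)-A_2^T\nabla_2\mathcal L(A_1x,A_2x).$$
Then $\mathcal L(A_1x,A_2y)-\mathcal L(A_1y,A_2x)$ is a kernel of $F$. So Theorem 3.2(b) applies to every such reduction of VIP to a saddle point problem.

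Theorem 3.1 uses the fact that all evaluations refer to one function. For a large enough fixed condition number, even this requirement can be dropped. Here and in Section 5 we use the coordinates of Minty [18],
$$u=\frac{v+x}2,\qquad w=\frac{v-x}2,\qquad\langle x,v\rangle=\|u\|^2-\|w\|^2 . \tag{9}$$

**Proposition 3.1** *Consider the mappings that are strongly monotone with modulus $1/19$ and Lipschitz continuous with constant $19$. Suppose that, for each of them, an algorithm returns with probability at least $2/3$ a number within $1/2$ of $\Gamma(-e_1,e_1)$ for some representation, which may depend on the run. Then its cost is at least $e^{n/3200}/6$.*

**Proof.** For a unit vector $\xi$, let
$$R^\pm(z)=\pm0.9\max\big\{0,\ \min\{|\langle\xi,z\rangle|-0.1,\ 4-\|z\|\}\big\}\,e_1 .$$
These mappings are $0.9$-Lipschitz. Hence the equations $w=R^\pm(u)$ define the graphs of two mappings $F^\pm$ in the class. Both equal the identity outside the closed set $\{y:\|y\|\le4,\ |\langle\xi,y\rangle|\ge0.1\}$. The evaluation point is $(u,w)=(0,e_1)$.

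The graph of $F^+$ contains $(u,w)=(\pm s\xi,e_1)$ with $s=0.1+1/0.9$. Convexity and (9) give $\Gamma(-e_1,e_1)\le s^2<1.5$ for every representation of $F^+$.

The graph of $F^-$ contains $(u,w)=(2\xi,-1.71e_1)$. Lemma 2.1(a) and (9) give $\Gamma(-e_1,e_1)\ge2.71^2-4>3.3$ for every representation of $F^-$.

If the cost is less than $e^{n/3200}/6$, then by (4) some $\xi$ makes the run for $F=I$ avoid the closed set above with probability greater than $2/3$. The algorithm would then, with positive probability, return one answer that is correct for both $F^+$ and $F^-$. This is impossible. □

## 4. An explicit kernel below the threshold

In this section $F$ is Lipschitz continuous, and $G=F-I$ satisfies
$$|\langle G(x)-G(y),x-y\rangle|\le\epsilon\|x-y\|^2\quad\text{for all }x,y. \tag{10}$$
This holds with $\epsilon=q$ on $\mathcal C_n(q)$. It also holds with $\epsilon=\kappa-1$ when $F$ is strongly monotone with modulus $1$ and Lipschitz continuous with constant $\kappa$.

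Let $Z$ be a standard Gaussian vector in $R^n$, and put $G_\sigma(x)=EG(x+\sigma Z)$. Condition (10) restricts only the symmetric part of the Jacobian, but this is enough to control $G_\sigma$.

**Lemma 4.1** *For every unit vector $p$ and every $\sigma>0$,*
$$|\langle\partial_pG_\sigma,p\rangle|\le\epsilon,\qquad\|\partial_p^2G_\sigma\|\le3\epsilon/\sigma,\qquad\|G_\sigma-G\|\le4\epsilon\sigma\sqrt n .$$

**Proof.** The symmetric part $A$ of the Jacobian of $G$ exists almost everywhere, and $\|A\|\le\epsilon$. Its Gaussian average $A_\sigma$ is the symmetric part of the Jacobian of $G_\sigma$. This gives the first bound.

Differentiating the Gaussian density gives $\|\partial_pA_\sigma\|\le\epsilon/\sigma$. The second bound now follows from the identity
$$\langle\partial_p^2G_\sigma,p'\rangle=2\langle(\partial_pA_\sigma)p,p'\rangle-\langle(\partial_{p'}A_\sigma)p,p\rangle .$$

For the third bound, we may work at the origin and assume $G(0)=0$. Let $X=\sigma Z$ and $\|y\|=\sigma\sqrt n$. Since $EX=0$,
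$$\langle G_\sigma(0),y\rangle=E\langle G(X),X\rangle+\langle G(y),y\rangle-E\langle G(X)-G(y),X-y\rangle .$$
By (10), the right side is at most $4\epsilon n\sigma^2$. Now maximize over $y$. □

Let $\xi\in[1,2]$ be a random variable, independent of $Z$, whose logarithm has a fixed $C^\infty$ density $\eta$ on $R$. Define
$$K(x,y)=E\Big\langle F\Big(\frac{x+y}2+n^{-1/4}\xi\,\|x-y\|\,Z\Big),\ x-y\Big\rangle . \tag{11}$$

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that (11) is a kernel of $F$ whenever (10) holds with $\epsilon\le c_0n^{-1/4}$. If in addition $F$ is $2$-Lipschitz, then $K(x,y)$ can be evaluated within $\tau\|x-y\|^2$ at cost $C\tau^{-2}$, for $0<\tau<1$.*

**Proof.** Put
$$U(z,t)=\int\eta(s-t)\,G_{e^s}(z)\,ds,\qquad\sigma=e^t,$$
and denote derivatives in $t$ by subscripts. These derivatives fall on $\eta$, and $\int\eta'=\int\eta''=0$. Lemma 4.1 therefore gives, uniformly in $z$,
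$$\|U_t\|+\|U_{tt}\|\le C\epsilon\sigma\sqrt n,\qquad\|\partial_p^2U\|+\|\partial_p^2U_t\|\le C\epsilon/\sigma .$$
Taylor's formula for $U_t$, with step $\sigma n^{1/4}$ in the direction $p$, then gives
$$\|\partial_pU_t\|\le C\epsilon n^{1/4}.$$

For $d=x-y\ne0$, we have
$$K(x,y)=\tfrac12(\|x\|^2-\|y\|^2)+k(x,y),\qquad k(x,y)=\Big\langle U\Big(\frac{x+y}2,t\Big),d\Big\rangle,$$
where $e^t=n^{-1/4}\|d\|$. Move $x$ along a unit vector $p$, and denote the derivatives along this line by primes. Then $|t'|\le1/\|d\|$ and $|t''|\le1/\|d\|^2$, and
$$k''=\langle\partial_pU,p\rangle+2t'\langle U_t,p\rangle+\big\langle\tfrac14\partial_p^2U+t'\partial_pU_t+(t')^2U_{tt}+t''U_t,\ d\big\rangle .$$
With $\sigma=n^{-1/4}\|d\|$, every term is at most $C\epsilon n^{1/4}$ in absolute value.

Thus $|k''|\le1$ if $c_0$ is small, and $K(\cdot,y)$ is convex on every line that misses $y$. By continuity it is convex on all lines. Since $K(y,x)=-K(x,y)$, it is concave in $y$.

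The convex function $s\mapsto K(y+s(x-y),y)$ vanishes at $s=0$ and has derivative $\langle F(y),x-y\rangle$ there. This gives the left inequality in (1). Antisymmetry gives the right one.

Finally, one query gives an unbiased sample of (11). Given $\xi$, its variance is at most $C\|d\|^4$ by (5). Its conditional mean is within $8\epsilon n^{1/4}\|d\|^2$ of $\langle F(\frac{x+y}2),d\rangle$ by Lemma 4.1. The total variance is thus at most $C\|d\|^4$, and Chebyshev's inequality completes the proof. □

## 5. A matching upper bound

We now fix $q_0<1$ and let $F\in\mathcal C_n(q)$ with $0<q\le q_0$. In this section, constants may depend on $q_0$. Put
$$\varepsilon=\frac q{2-q},\qquad b=\frac1{1-\varepsilon}.$$

For each $z\in R^n$, the contraction
$$y\mapsto z-\tfrac12(F(y)-y) \tag{12}$$
has a unique fixed point $y(z)$. Let $R(z)=z-y(z)$. In the coordinates (9), the graph of $F$ is given by $w=R(u)$. Since $\|R(z)-R(z')\|\le\frac q2\|y(z)-y(z')\|$ and $y(z)=z-R(z)$, the mapping $R$ is $\varepsilon$-Lipschitz.

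Let $D=\|w-R(u)\|$ and $r=r(x,v)$. The point $(x,F(x))$ has coordinates $(u,w)-\frac12(v-F(x),v-F(x))$ and lies on the graph. Hence
$$r/(2b)\le D\le r. \tag{13}$$

For $\rho\ge0$, define
$$P(\rho)=\max_z\big\{(\|w-R(z)\|+\rho)^2-\|z-u\|^2\big\}.$$
The value $P(0)$ is the gap of the Fitzpatrick function. For $s>0$, we replace the maximum by a Gaussian average:
$$Q_s=2\sigma^2\log E\exp\frac{(\|w-R(u+\sigma Z)\|+s)^2}{2\sigma^2},\qquad\sigma=\frac s{2\varepsilon\sqrt n}. \tag{14}$$
We then combine the dyadic scales:
$$\Gamma(x,v)=\sup\{Q_s-5bs^2:\ s=2^j,\ j\text{ an integer}\}. \tag{15}$$
The additive term $s$ in (14) ensures that only scales comparable to the residual contribute to (15).

We need the following dual form of Talagrand's transportation inequality [6]. If $\varphi$ is continuous and $\varphi^+(z)=\sup_y\{\varphi(z+y)-\|y\|^2/2\}$ is integrable for the standard Gaussian measure, then
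$$\log Ee^{\varphi(Z)}\le E\varphi^+(Z). \tag{16}$$

**Lemma 5.1** *We have $D^2\le P(0)\le b^2D^2$ and, for every $s>0$,*
$$P(0)+sD\le Q_s\le P(0)+3bsD+\tfrac92bs^2 .$$

**Proof.** Taking $z=u$ shows that $P(\rho)\ge(D+\rho)^2$. Let $z_\rho$ be a maximizer, and put $A_\rho=\|w-R(z_\rho)\|+\rho$. Then $\|z_\rho-u\|\le A_\rho$, so $A_\rho\le D+\rho+\varepsilon A_\rho$. That is, $A_\rho\le b(D+\rho)$. Hence $P(0)\le b^2D^2$ and
$$P(\rho)\le P(0)+2\rho A_\rho\le P(0)+2b\rho(D+\rho). \tag{17}$$
Also $A_0\ge D$, because $A_0^2\ge P(0)$.

For the lower bound, shift the mean of the Gaussian in (14) from $u$ to $z_0$, and apply Jensen's inequality. Since $\varepsilon\sigma E\|Z\|\le s/2$, this gives
$$Q_s\ge E(\|w-R(z_0+\sigma Z)\|+s)^2-\|z_0-u\|^2\ge(A_0+s/2)^2-\|z_0-u\|^2\ge P(0)+sD .$$

For the upper bound, (16) and the Lipschitz continuity of $R$ give
$$Q_s\le E\sup_y\big\{(\|w-R(u+\sigma Z+y)\|+s)^2-\|y\|^2\big\}\le EP(\rho),$$
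where $\rho=s+\varepsilon\sigma\|Z\|$. Now use (17), together with $E\rho\le3s/2$ and $E\rho^2\le9s^2/4$. □

**Lemma 5.2** *The function $\langle x,v\rangle+\Gamma(x,v)$ is a representation of $F$, and*
$$r^2/(4b^2)\le\Gamma\le6b^2r^2 .$$
*If $r>0$, the supremum in (15) may be restricted to $r/(240b^3)\le s\le6r$.*

**Proof.** Up to an additive constant, $\langle x,v\rangle+Q_s$ equals
$$2\sigma^2\log\int e^{\Theta(z;u,w)/(2\sigma^2)}\,dz,$$
where
$$\Theta=2\langle z,u\rangle-\|z\|^2-2\langle w,R(z)\rangle+\|R(z)\|^2+2s\|w-R(z)\|+s^2 .$$
For each $z$, the function $\Theta$ is convex in $(u,w)$. By Hölder's inequality, $\langle x,v\rangle+Q_s$ is convex, and hence so is $\langle x,v\rangle+\Gamma$.

By Lemma 5.1,
$$sD-5bs^2\le Q_s-5bs^2-P(0)\le3bsD-\tfrac12bs^2. \tag{18}$$
Therefore $P(0)\le\Gamma\le P(0)+\frac92bD^2$. With (13), this proves the bounds on $\Gamma$, and in particular (2).

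Suppose that $D>0$. For the dyadic $s$ in $(D/(20b),D/(10b)]$, the left side of (18) is at least $D^2/(40b)$. The right side is smaller than this when $s<D/(120b^2)$ or $s>6D$. These scales can be discarded, and (13) gives the stated range. □

**Theorem 5.1** *Let $0<q\le q_0<1$ and $0<\tau<1$.*

*(a) There is a scheme of finite-valued representations on $\mathcal C_n(q)$, independent of $\tau$, whose gap can be evaluated within $\tau\,r(x,v)^2$ at cost*
$$C\exp(Cnq^4)\,\tau^{-2}\log(n/\tau).$$

*(b) There is a scheme of kernels on $\mathcal C_n(q)$, independent of $\tau$, that can be evaluated within $\tau\|x-y\|^2$ at cost $\exp(Cnq^4)(n/\tau)^C$.*

**Proof.** (a) We may assume $q\ge\min\{q_0,n^{-1/4}\}$, since increasing $q$ to this value enlarges the class and changes $\exp(Cnq^4)$ by a bounded factor. We use the gap (15).

One query gives $r$, and $\Gamma=0$ if $r=0$. Otherwise, by Lemma 5.2, it suffices to find $Q_s$ for at most $C$ values of $s$. All of them satisfy $r/C\le s\le6r$, and hence
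$$r/(C\sqrt n)\le\sigma\le Cr .$$
Put
$$Y(z)=\|w-R(u+\sigma z)\|+s,\qquad\varphi(z)=Y(z)^2/(2\sigma^2).$$
It is enough to find $Ee^{\varphi(Z)}$ with relative error $c\tau$. We give an unbiased estimator whose second moment is at most $C\exp(Cnq^4)$ times its squared mean.

Suppose first that $\varepsilon\le1/2$. We use $e^{\varphi(Z)}$ itself. Let $\bar Y=EY(Z)$, so that $\bar Y\le D+3s/2\le Cs$. The variable $\zeta=(Y(Z)-\bar Y)/(\varepsilon\sigma)$ is a $1$-Lipschitz function of $Z$ with mean zero. Moreover,
$$\varphi(Z)=\frac{\bar Y^2}{2\sigma^2}+B\zeta+\frac{\varepsilon^2\zeta^2}2,\qquad B=\frac{\varepsilon\bar Y}\sigma\le C\varepsilon^2\sqrt n .$$
Let $W=\exp(B\zeta+\varepsilon^2\zeta^2/2)$. Jensen's inequality gives $EW\ge1$. If $\chi$ is an independent standard normal variable, then (5) gives
$$EW^2=Ee^{(2B+\sqrt2\varepsilon\chi)\zeta}\le Ee^{(2B+\sqrt2\varepsilon\chi)^2/2}=\frac{\exp\big(2B^2/(1-2\varepsilon^2)\big)}{\sqrt{1-2\varepsilon^2}}\le\sqrt2\,e^{4B^2}.$$
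This is the required bound, because $B^2\le Cnq^4$.

Suppose next that $\varepsilon>1/2$. Draw $z$ from the centered Gaussian law with covariance $bI$, and use the unbiased estimator
$$b^{n/2}\exp\big(\varphi(z)-\varepsilon\|z\|^2/2\big).$$
Its mean is at least $1$, since $\varphi\ge0$. Also
$$Y(z)^2\le(D+s+\varepsilon\sigma\|z\|)^2\le b(D+s)^2+\varepsilon\sigma^2\|z\|^2 ,$$
so the estimator is at most $e^{Cn}$. Here $q>2/3$, so the required bound again holds.

By Chebyshev's inequality, $C\exp(Cnq^4)\tau^{-2}$ samples suffice for all the scales, with probability at least $0.9$.

It remains to compute each sample. To find $R(u+\sigma z)$, iterate (12), with $u+\sigma z$ in place of $z$, starting from $y=x$. The contraction factor is at most $1/2$, and the first step has length at most $\sigma\|z\|+r/2$. So $C\log(n(1+\|z\|)/\tau)$ queries give $\varphi(z)$ within $c\tau$. The expectation of this number is at most $C\log(n/\tau)$. Stopping after ten times the expected total cost gives a worst-case bound, and lowers the success probability by at most $0.1$.

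(b) Apply Lemma 2.1(b) to the representation in (a). The resulting kernel is
$$K(x,y)=\langle F(x),x-y\rangle+\min_z\{\Gamma(x,F(x)+z)+\langle z,x-y\rangle\}.$$
By Lemma 5.2, this convex minimization may be restricted to $\|z\|\le4b^2\|x-y\|$. On the ball of twice that radius, the objective is bounded in absolute value by $C\|x-y\|^2$. Lemma 2.2 and part (a) now give the result. □

Theorems 3.2 and 5.1 determine the exponent, and with it the threshold.

**Theorem 5.2** *Fix $q_0<1$, and let $0<q=q(n)\le q_0$. The following are equivalent.*

*(a) Some scheme of kernels on $\mathcal C_n(q)$ can be evaluated within $\tau$, on $\|x-y\|\le8$, at a cost polynomial in $n$ and $1/\tau$.*

*(b) For some scheme of representations on $\mathcal C_n(q)$, the function $\min\{\Gamma,1\}$ can be evaluated within $\tau$ at a cost polynomial in $n$ and $1/\tau$.*

*(c) $q=O((\log n/n)^{1/4})$.*

**Proof.** If (c) holds, Theorem 5.1 gives (a) and (b). For (b), note that $\Gamma\ge1$ when $r\ge2b$, by Lemma 5.2. Conversely, suppose that (a) or (b) holds. For those $n$ with $q\ge n^{-1/4}$, Theorem 3.2 gives $\exp(cnq^4)\le n^{O(1)}$. This is (c). □

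## 6. Concluding remarks

The threshold can also be stated in terms of the usual condition number $\kappa$, the ratio of the Lipschitz constant to the modulus of strong monotonicity. Mappings in $\mathcal C_n(q)$ have $\kappa\le(1+q)/(1-q)$. By Theorem 3.2, kernels for the class with condition number $\kappa$ have superpolynomial cost when $(\kappa-1)(n/\log n)^{1/4}\to\infty$. By Theorem 4.1, formula (11) has a cost independent of $n$ when $\kappa-1\le c_0n^{-1/4}$. For this larger class we have located the threshold up to a factor $(\log n)^{1/4}$, but we have not determined the exact exponent above it.

One might hope to reach the tractable range by proximal regularization. If $F$ is monotone and $1$-Lipschitz, then Theorem 4.1 gives a cheap kernel of $F+\rho I$ for $\rho\ge Cn^{1/4}$. On the other hand, the choices $F=(I+G)/2$ with $G$ nonexpansive produce multiples of all mappings in $\mathcal C_n(1/(2\rho+1))$. So no scheme has polynomial cost when $\rho=o((n/\log n)^{1/4})$. The necessary regularization grows with the dimension, although kernels exist for $\rho=0$.

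Our upper bounds use randomization, and the threshold for deterministic evaluation remains open. For small $q$, the lower bound concerns algorithms that evaluate a function determined in advance by $F$. It does not cover a procedure that keeps a record of its earlier answers and builds a representation as it goes. Proposition 3.1 rules out such procedures only for a large fixed condition number.

## References

[1] M. Aghassi, D. Bertsimas and G. Perakis, *Solving asymmetric variational inequalities via convex optimization,* Operations Research Letters, 34 (2006), pp. 481–490.

[2] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition,* arXiv:2504.03432.

[3] A. Auslender, *Optimisation: Méthodes Numériques,* Masson, Paris, 1976.

[4] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, *Escaping the local minima via simulated annealing: Optimization of approximately convex functions,* Conference on Learning Theory, 2015.

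[5] M. Bianchi, N. Hadjisavvas and R. Pini, *Representative functions of maximal monotone operators and bifunctions,* arXiv:1507.08989.

[6] S.G. Bobkov and F. Götze, *Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,* Journal of Functional Analysis, 163 (1999), pp. 1–28.

[7] G. Braun, C. Guzmán and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,* arXiv:1407.5144.

[8] R.S. Burachik and B.F. Svaiter, *Maximal monotone operators, convex functions and a special family of enlargements,* Set-Valued Analysis, 10 (2002), pp. 297–316.

[9] S. Fitzpatrick, *Representing monotone operators by convex functions,* Proceedings of the Centre for Mathematical Analysis, Australian National University, 20 (1988), pp. 59–65.

[10] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,* Mathematical Programming, 53 (1992), pp. 99–110.

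[11] N. Ghoussoub, *Self-dual Partial Differential Systems and Their Variational Principles,* Springer, New York, 2009.

[12] A. Juditsky and A. Nemirovski, *On well-structured convex-concave saddle point problems and variational inequalities with monotone operators,* arXiv:2102.01002.

[13] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization,* arXiv:2104.06763.

[14] E. Krauss, *A representation of maximal monotone operators by saddle functions,* Revue Roumaine de Mathématiques Pures et Appliquées, 30 (1985), pp. 823–837.

[15] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces,* Israel Journal of Mathematics, 55 (1986), pp. 257–266.

[16] M. Ledoux, *The Concentration of Measure Phenomenon,* American Mathematical Society, Providence, RI, 2001.

[17] Y.T. Lee, A. Sidford and S.S. Vempala, *Efficient convex optimization with membership oracles,* Conference on Learning Theory, 2018.

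[18] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Mathematical Journal, 29 (1962), pp. 341–346.

[19] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming,* SIAM, Philadelphia, PA, 1994.

[20] S. Nguyen and C. Dupuis, *An efficient method for computing traffic equilibria in networks with asymmetric transportation costs,* Transportation Science, 18 (1984), pp. 185–202.

[21] R.T. Rockafellar, *Convex Analysis,* Princeton University Press, Princeton, NJ, 1970.

[22] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets,* Transactions of the American Mathematical Society, 36 (1934), pp. 63–89.

[23] N. Yamashita and M. Fukushima, *Equivalent unconstrained minimization and global error bounds for variational inequality problems,* SIAM Journal on Control and Optimization, 35 (1997), pp. 273–284.
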